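# THE MAXIMUM CAPACITY OF HYPERBOXES OVER ALL FEATURE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Bitner [1] found the capacity of a hyperbox to be asymptotically $4D/\ln D$ when the $D$ features are independent. We ask how large it can be when the features may have any joint distribution, the points still being independent and identically distributed with fair random classes. The answer is asymptotically $(2\pi^2/3)D/\ln D$, which is $\pi^2/6$ times Bitner's value. We also find the exact limit of the largest possible dichotomization probability throughout its drop from one to zero. The leading term is attained when each point is a uniformly random permutation of $(1,\dots,D)$.

## Section 1. Introduction

Suppose $N$ objects are described by $D$ numerical features each, and a fair coin assigns each object to class A or class B. A *hyperbox* is a product of $D$ closed intervals. It *achieves* this dichotomy if it contains all of one class and none of the other. The *capacity* is the number of points at which the probability of achieving the dichotomy falls from one to zero.

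Cover [2] introduced capacity for hyperplanes and found it to be $2D+2$. His answer holds for every arrangement in general position, so dependence among the features plays no part in it. For hyperboxes, Bitner [1] assumed independent continuous features and obtained $4D/\ln 2D$ from a coupon collector calculation. He called the logarithmic loss a law of diminishing returns.

For hyperboxes the distribution does matter. If all the features are equal, the capacity is bounded. On the other hand, every dichotomy of the $2D$ points $\pm e_1,\dots,\pm e_D$ is achievable. This raises two questions. Is independence the most favorable case? Can well-designed features remove the logarithm when the objects themselves are sampled at random? The only previous upper bound we know that applies to every distribution is $O(D)$, from the Vapnik–Chervonenkis dimension (see [3]).

We show that both answers are no. Let the points be drawn independently from a distribution $\mu$ on $\mathbb R^D$. If $N,D\to\infty$ with

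$$\frac{2\pi^2}{3}\,\frac DN-\ln\frac N2\to c,$$

then the supremum over $\mu$ of the dichotomization probability tends to

$$\Psi(c)=1-\bigl(1-\exp(-e^{-c})\bigr)^2 .$$

Thus dependence can raise the capacity by the asymptotic factor $\pi^2/6$ and by no more. To gain this factor, it is enough to start with independent, identically distributed continuous features and replace the features of each object by their ranks within that object.

The closest methods we know come from group testing, where the tests are binary. Aldridge [4] combined the Harris–FKG inequality with averaging to obtain a bound valid for all designs. Coja-Oghlan et al. [5] obtained a high-probability bound by discarding items of large degree and using items with disjoint neighborhoods. Lemmas 2.3 and 4.1 adapt these two ideas. The advantage of regular designs over independent ones is also known there [6]. The exact limit requires more: we must show that, in a nearly optimal design, the points which prevent a dichotomy cannot occur in clusters. We do this with a quantitative form of the Harris inequality and a truncated second moment argument. The matching construction uses a theorem of Wang and Wang [7].

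Section 2 gives inequalities for the dichotomization probability and outlines the argument. Sections 3 and 4 contain the lemmas for the upper bound, and Section 5 those for the lower bound. Section 6 proves the main results, and Section 7 discusses them.

## Section 2. Inequalities for the Dichotomization Probability

Throughout, $\mu$ is any Borel probability measure on $\mathbb R^D$. Ties and repeated points are allowed. Points are drawn independently from $\mu$, and their classes are decided by independent fair coins.

**Definition:** Let $\operatorname{box}(S)$ be the smallest hyperbox containing $S$, with $\operatorname{box}(\emptyset)=\emptyset$. Following [1], BOXAS is the event that the box of the class A points contains no class B point. BOXBS is defined symmetrically, and CANBOX is their union. Let $P_\mu(N)$ be the probability of CANBOX for $N$ points. The *capacity of $\mu$* is the largest $N$ with $P_\mu(N)\ge 1/2$.

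**Notation:** We put

$$\varphi(s)=-\ln(1-e^{-s})=\sum_{n\ge1}\frac{e^{-ns}}n,\qquad \zeta=\int_0^\infty\varphi(s)\,ds=\frac{\pi^2}6 .$$

The function $\varphi$ is decreasing and is its own inverse. We will use the bounds $1/(1-e^{-s})\le 1+1/s$ and $e^{-s}\le\varphi(s)\le\ln(1+1/s)$.

Deleting points cannot destroy BOXAS or CANBOX. This gives the following comparison.

**Lemma 2.1:** Take the first $N_1$ or the first $N_2$ terms of an infinite labelled sample, where $N_1,N_2$ may be random but are independent of the sample. If $\mathcal E$ is BOXAS or CANBOX, then

$$\operatorname{Prob}_{N_2}(\mathcal E)\le \operatorname{Prob}_{N_1}(\mathcal E)+\operatorname{Prob}(N_1>N_2).\qquad\square$$

**Definition:** In the *Poisson model with parameter $\lambda$*, the sample size is Poisson with mean $2\lambda$. The two classes are then independent Poisson processes $A$ and $B$ of intensity $\lambda\mu$. Let $Y$ count the points of $B$ in $\operatorname{box}(A)$, and let $Y'$ count the points of $A$ in $\operatorname{box}(B)$.

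We use the Harris–FKG inequality in the following form: increasing square-integrable functions of a Poisson process have nonnegative covariance [9, Theorem 20.4].

**Lemma 2.2:** In the Poisson model let $\beta=\operatorname{Prob}(\text{BOXAS})$. Then $\beta\ge e^{-EY}$ and

$$1-(1-\beta)^2-\operatorname{Cov}(Y,Y')\le\operatorname{Prob}(\text{CANBOX})\le1-(1-\beta)^2 .$$

**Proof:** We have $\beta=E\exp(-\lambda\mu(\operatorname{box}(A)))$, so the first claim is Jensen's inequality. Next,

$$\operatorname{Prob}(\text{CANBOX})=1-(1-\beta)^2-\operatorname{Cov}(1_{Y\ge1},1_{Y'\ge1}).$$

The last covariance is one term of the sum $\operatorname{Cov}(Y,Y')=\sum_{i,j\ge1}\operatorname{Cov}(1_{Y\ge i},1_{Y'\ge j})$. Every term is nonnegative by Harris–FKG. $\square$

**Lemma 2.3:** For every $\mu$, we have $EY\ge\lambda\exp(-2\zeta D/\lambda)$.

**Proof:** A point $x$ is in $\operatorname{box}(A)$ iff $A$ meets each of the $2D$ half-spaces $\{z_i\le x_i\}$ and $\{z_i\ge x_i\}$. Let $s_1(x),\dots,s_{2D}(x)$ be their measures under $\lambda\mu$. By Harris–FKG,

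$$\operatorname{Prob}(x\in\operatorname{box}(A))\ge\exp\Bigl(-\sum_j\varphi(s_j(x))\Bigr).$$

When $x$ is drawn from $\mu$, each $s_j(x)$ is stochastically at least as large as a uniform variable on $[0,\lambda]$. Hence $E\varphi(s_j(x))\le\zeta/\lambda$, and Jensen's inequality finishes the proof. $\square$

We now outline the rest of the argument. Lemma 2.3 is nearly an equality if the small half-spaces at $x$ are nearly disjoint and $\sum_j\varphi(s_j(x))$ is nearly constant. With independent features this sum fluctuates. Section 5 constructs features for which it does not.

The upper bound is harder, because the measure of $\operatorname{box}(A)$ might usually be far below its mean. This would happen if many points tended to enter the box together. Section 3 shows that overlaps among the half-spaces at a point cause a definite loss in the Harris inequality. Section 4 shows that a nearly optimal distribution has few such overlaps, and that without them points cannot enter the box together.

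## Section 3. The Behavior of Planted Sets

Fix a finite ground set and a number $p>0$. The *mass* of a subset $S$ is $\nu(S)=p|S|$. Let $A$ contain each element independently with probability $1-e^{-p}$, so that $A$ misses $S$ with probability $e^{-\nu(S)}$.

Given nonempty subsets $T_1,\dots,T_k$, put

$$s_i=\nu(T_i),\qquad g=\sum_i\varphi(s_i),\qquad h=-\ln\operatorname{Prob}(A\text{ meets every }T_i).$$

**Definition:** Independently for each $i$, and independently of $A$, let $n_i$ be a Poisson variable of mean $s_i$ conditioned to be positive. Throw $n_i$ *balls* independently and uniformly into $T_i$, and let $C_i$ be the set of occupied elements. Thus $C_i$ has the law of $A\cap T_i$ conditioned to be nonempty.

Set $A_0=A$. Let $A_i=A_{i-1}$ if $A_{i-1}$ meets $T_i$, and let $A_i=A_{i-1}\cup C_i$ otherwise. The *planted set* is $A^*=A_k$. Finally, put

$$u_i=\operatorname{Prob}(A\text{ misses }T_i\text{ but }A_{i-1}\text{ meets }T_i).$$

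**Lemma 3.1:** For every set $F$, we have $\operatorname{Prob}(A^*=F)\le e^g\operatorname{Prob}(A=F)$. Moreover,

$$2\sum_i u_i^2\le g-h .$$

**Proof:** Let $\sigma_i$ be the indicator that $C_i$ is added. Its mean is $q_i=e^{-s_i}-u_i$. Take any nonnegative functions $a_i$ on $\{0,1\}$ with

$$(1-e^{-s_i})a_i(0)+e^{-s_i}a_i(1)=1,$$

and put $Z_i(F)=E\bigl[1_{A_i=F}\prod_{j\le i}a_j(\sigma_j)\bigr]$. We claim that

$$Z_i(F)\le\operatorname{Prob}(A=F)\prod_{j\le i}(1-e^{-s_j})^{-1}.\tag{3.1}$$

This holds for $i=0$. If $F$ misses $T_i$, then $Z_i(F)=0$. Otherwise

$$Z_i(F)=a_i(0)Z_{i-1}(F)+a_i(1)Z_{i-1}(F\setminus T_i)\operatorname{Prob}(C_i=F\cap T_i),$$

and

$$\operatorname{Prob}(A=F\setminus T_i)\operatorname{Prob}(C_i=F\cap T_i)=\operatorname{Prob}(A=F)\frac{e^{-s_i}}{1-e^{-s_i}}.$$

So (3.1) follows by induction. Taking $a_i\equiv1$ gives the first claim.

For the second, take $a_i(1)=q_i/e^{-s_i}$ and $a_i(0)=(1-q_i)/(1-e^{-s_i})$. Summing (3.1) with $i=k$ over the sets $F$ that meet all of $T_1,\dots,T_k$ gives $E\prod_i a_i(\sigma_i)\le e^{g-h}$. By Jensen's inequality, $\sum_iE\ln a_i(\sigma_i)\le g-h$. The $i$th term is the relative entropy of a coin of bias $q_i$ with respect to one of bias $e^{-s_i}$. By Pinsker's inequality it is at least $2u_i^2$. $\square$

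**Lemma 3.2:** Let $\kappa>0$, and call $T_j$ *short* if $s_j\le\kappa$. The short sets have pairwise disjoint subsets $S_j\subseteq T_j$ such that, with $w_j=\nu(T_j\setminus S_j)$,

$$w_j\le4\kappa e^{2\kappa}u_j\qquad\text{and}\qquad\operatorname{Prob}(A^*\text{ misses }S_j)\le u_j+w_j+w_j/s_j .$$

**Proof:** Let $J$ consist of the indices of the short sets with $u_j\le e^{-2\kappa}/4$. For a short set with $j\notin J$, take $S_j=\emptyset$; the first bound is then immediate. For $j\in J$ take

$$S_j=T_j\setminus\bigcup_{i\in J,\ i<j}T_i .$$

If $i<j$ are both in $J$, then $A_{i-1}$ misses $T_i\cup T_j$ with probability at least $e^{-2\kappa}-u_i-u_j\ge e^{-2\kappa}/2$. Independently of this, $C_i$ meets $T_j$ with probability at least $\nu(T_i\cap T_j)/\kappa$. When both happen, $T_j$ is first met at step $i$. These events are disjoint for different $i$, so

$$u_j\ge\frac{e^{-2\kappa}}{2\kappa}\sum_{i\in J,\ i<j}\nu(T_i\cap T_j)\ge\frac{e^{-2\kappa}}{2\kappa}\,w_j .$$

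For the second bound, suppose $A^*$ misses $S_j$. Then the event defining $u_j$ occurs, or $A$ meets $T_j\setminus S_j$, or the first ball thrown into $T_j$ lands outside $S_j$. These events have probabilities at most $u_j$, $w_j$ and $w_j/s_j$. $\square$

**Lemma 3.3:** Let $0<\delta\le1/2$. At most $b$ balls are thrown independently, possibly with different distributions. There are $n$ disjoint bins, and no ball falls in any one bin with probability above $1-\delta$. Put $v=n\delta^{2b/n}$. Then the probability that at most $v/2$ bins stay empty is at most $\exp(-v^2/(2b))$.

**Proof:** By concavity of $\ln(1-a)$, we have $1-a\ge\delta^{2a}$ for $0\le a\le1-\delta$. So a bin that receives $b_j$ balls on average stays empty with probability at least $\delta^{2b_j}$. Since $\sum b_j\le b$, convexity shows that the expected number of empty bins is at least $v$. Moving one ball changes that number by at most one. By the bounded differences inequality [10], it falls $t$ or more below its mean with probability at most $\exp(-2t^2/b)$. Take $t=v/2$. $\square$

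## Section 4. The Behavior of the Active Points

In this section $c$ is a fixed real number, $\lambda\to\infty$, $L=\ln\lambda$, and $p\sim L^{-5}$. The ground set has $M=\lambda/p$ elements. It carries $m$ arbitrary linear orders, where

$$\zeta m/\lambda=L+c+o(1).$$

The random set $A$ and the mass $\nu$ are as in Section 3. All estimates are uniform in the orders, and inequalities are asserted for large $\lambda$. In particular, $m\le\lambda L$.

**Definition:** Borrowing a term from [1], call an element *active* if it is not in $A$ and is preceded by some element of $A$ in each of the orders.

We will show that the active elements have mass at least $e^{-c}-o(1)$ with probability tending to one.

**Notation:** Put $\ell=\ln L$, $\kappa=\ell^{1/5}$ and $\eta=e^{-\kappa}$. For each fixed $a$ we have $(\kappa/\eta)^a=L^{o(1)}$ and $\kappa^a\eta=o(1/\ell)$.

We first make the problem local. From each order form a *list* of its first $\lceil3L/p\rceil$ elements. Let MEETALL be the event that $A$ meets all these lists. Its probability is at least $1-me^{-3L}=1-o(1)$.

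At most $4M/L^4$ elements occur in more than $L^6$ lists. Delete them from the lists, and let $V$ be the set of all the other elements. From now on "list" means the shortened list. Call the first element of a list a *leader*. There are at most $m=O(M/L^4)$ leaders.

**Definition:** If $x$ is in position $r+1\ge2$ of list $i$, the *tail* $T_i(x)$ is the set of the $r$ elements ahead of it. Its mass is $s_i(x)=pr$. For each $x\in V$, apply Section 3 to the tails of $x$, using the above $\kappa$. This defines $g(x)$, $h(x)$, $u_i(x)$, $S_i(x)$, $w_i(x)$ and a planted set $A^x$.

If MEETALL occurs, then a non-leader $x\in V\setminus A$ is active whenever $A$ meets all its tails.

A list supplies at most one tail of each size. Hence, for any function $\psi\ge0$,

$$\sum_{x\in V}\sum_i\psi(s_i(x))\le \frac{Mm}{\lambda}\;p\sum_{r\ge1}\psi(pr).\tag{4.1}$$

Taking $\psi=\varphi$, and noting that $(M-|V|)L=o(M)$, we obtain

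$$\sum_{x\in V}(g(x)-L)\le M(c+o(1)).\tag{4.2}$$

Let $R(x)$ be the union of $\{x\}$ and the tails of $x$. Write $x\sim y$ if $R(x)$ meets $R(y)$. Each $R(x)$ has at most $5L^{12}$ elements, and each element lies in at most $5L^{12}$ of these sets. So for each $y$ there are at most $L^{25}$ elements $x\sim y$, counting $y$ itself.

Call a non-leader $x\in V$ *heavy* if $h(x)\le L-30\ell$.

**Lemma 4.1:** If at least $M/L^2$ elements are heavy, then the active elements have mass at least $L^3/2$ with probability $1-o(1)$.

**Proof:** Choose greedily at least $M/L^{27}$ heavy elements with disjoint sets $R(x)$. Independently, each lies outside $A$ and has all its tails met with probability at least $e^{-p}L^{30}/\lambda$. The expected number that do so is at least $e^{-p}L^3/p$. Apply Chebyshev's inequality and intersect with MEETALL. $\square$

*In Lemmas 4.2–4.4 we assume that fewer than $M/L^2$ elements are heavy.* Let $V_0$ consist of the leaders and the heavy elements. Then $|V_0|\le2M/L^2$, and $g\ge h\ge L-30\ell$ on $V\setminus V_0$. Thus $\sum_V(L-h(x))^+=O(M\ell)$. Together with (4.2), this gives

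$$\sum_{x\in V}(g(x)-h(x))=O(M\ell),\qquad\sum_{x\in V}|g(x)-L|=O(M\ell).\tag{4.3}$$

There are at most $m\kappa/p\le ML\kappa$ short tails in all. By Lemma 3.1, (4.3) and the Cauchy–Schwarz inequality, their values $u_i(x)$ sum to at most $ML^{1/2+o(1)}$. Lemma 3.2 then gives

$$\sum_{x\in V}\ \sum_{T_i(x)\text{ short}}\bigl(u_i(x)+2w_i(x)/\eta\bigr)\le ML^{1/2+o(1)}.\tag{4.4}$$

**Definition:** List $i$ is *clean* if $p\sum_xw_i(x)\le\eta^2/20$, the sum being over the $x$ with a short tail in that list. An element $x\in V\setminus V_0$ is *good* if it satisfies the following four conditions.

1. $g(x)\le2L$.
2. The sum of $(1+s_i(x))\varphi(s_i(x))$ over its tails with $s_i(x)\notin[\eta,\kappa]$ is at most $L/\kappa^2$.
3. The sum of $u_i(x)+2w_i(x)/\eta$ over its short tails is at most $L^{2/3}$.
4. At most $L^{2/3}$ of its tails of mass at most $2\kappa$ come from unclean lists.

Let $G$ be the set of good elements.

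**Lemma 4.2:** We have $|G|=M-o(M/\ell)$ and $\sum_{x\in G}(g(x)-L)\le M(c+o(1))$.

**Proof:** We apply Markov's inequality to each condition. By (4.3), condition 1 fails for $O(M\ell/L)$ elements.

For condition 2, comparison with integrals gives

$$p\sum_{r:\ pr\notin[\eta,\kappa]}(1+pr)\varphi(pr)=O(\kappa\eta).$$

By (4.1), the condition fails for $O(M\kappa^3\eta)$ elements.

By (4.4), condition 3 fails for at most $ML^{-1/6+o(1)}$ elements. Also by (4.4), at most $pML^{1/2+o(1)}$ lists are unclean. Each supplies at most $2\kappa/p$ tails of mass at most $2\kappa$. So condition 4 fails for at most $ML^{-1/6+o(1)}$ elements.

This proves the first claim. The second follows from (4.2), because

$$\sum_{x\in V\setminus G}(L-g(x))\le30\ell\,|V\setminus G|+L|V_0|=o(M).\qquad\square$$

**Definition:** The *bins* of a good element $y$ are the disjoint sets $S_j(y)$ with $\eta\le s_j(y)\le\kappa$. A set *fills* $y$ if it misses at most $L^{3/4}$ of them.

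By conditions 1 and 2 and the bound $g(y)\ge L-30\ell$, the sum of $\varphi(s_j(y))$ over the bins lies between $L/2$ and $2L$. On $[\eta,\kappa]$ we have $\eta\le\varphi(s)\le2\kappa e^{-s}$, the upper bound holding because $e^s\varphi(s)$ is decreasing. Therefore

$$y\text{ has at most }2L/\eta\text{ bins},\qquad\sum_{\text{bins}}e^{-s_j(y)}\ge\frac L{4\kappa}.\tag{4.5}$$

**Definition:** For good $x$, the event $\mathrm{REG}(x)$ occurs if $x\notin A$, the tails of $x$ missed by $A$ have at most $\kappa^2L$ balls in total, and $A^x$ fills $x$. For good $x$ and $y$, put

$$Q(x,y)=\operatorname{Prob}(\mathrm{REG}(x)\text{ and }A^x\text{ fills }y).$$

**Lemma 4.3:** $\operatorname{Prob}(\mathrm{REG}(x))=1-o(1)$, uniformly for $x\in G$.

**Proof:** First, $\operatorname{Prob}(x\in A)\le p$. By conditions 1 and 2, the expected number of balls in question is

$$\sum_i\frac{s_ie^{-s_i}}{1-e^{-s_i}}\le\sum_i(1+s_i)\varphi(s_i)=O(\kappa L).$$

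By Lemma 3.2 and condition 3, the expected number of bins of $x$ missed by $A^x$ is at most $L^{2/3}$. Apply Markov's inequality to both counts. $\square$

The next lemma rules out clusters.

**Lemma 4.4:** Uniformly for $y\in G$,

$$p\sum_{x\in G,\ x\sim y}Q(x,y)=o(1/\ell).$$

**Proof:** Put $\delta=\eta^4$. Say that a tail $T_i(x)$ *threatens* the bin $S_j(y)$ if more than a fraction $1-\delta$ of the tail lies in that bin. In that case

$$s_i(x)\le2\kappa\qquad\text{and}\qquad\nu(T_i(x)\setminus T_j(y))\le2\kappa\delta.\tag{4.6}$$

A tail threatens at most one bin of $y$. We first show that most $x$ threaten few bins, and then that $Q(x,y)$ is very small for such $x$.

Call a tail *ordinary* if it has mass at least $\eta$ and comes from a clean list. By conditions 2 and 4, the other tails of a good $x$ threaten at most $L/\kappa^2+L^{2/3}$ bins. The ordinary tails threaten at most $t_1(x)+t_2(x)$ bins, where

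- $t_1(x)$ counts the bins $S_j(y)$ with $x\in T_j(y)$;
- $t_2(x)$ counts the bins $S_j(y)$ with $x\notin T_j(y)$ that are threatened by an ordinary tail of $x$.

Since the bins are disjoint,

$$p\sum_x(t_1(x)-1)^+\le\sum_{\text{bins}}w_j(y)\le L^{2/3}.\tag{4.7}$$

To bound $t_2$, fix a bin $S_j(y)$ and write $T=T_j(y)$. Suppose list $i$ supplies an ordinary tail that threatens this bin. Let $H$ consist of the elements of $T$ in positions $2,\dots,\lceil\eta/p\rceil$ of list $i$. These positions lie within the threatening tail, so (4.6) gives

$$\nu(H)\ge\eta-p-2\kappa\delta\ge\eta/2.$$

Hence there are at least $\eta^2/(10p^2)$ pairs $(z,z')$ in $H$ with $z$ ahead of $z'$. Each $z'\in H$ has a short tail in list $i$. As the list is clean, at most $\eta^2/(20p^2)$ of the pairs have $z\notin S_i(z')$. Thus at least $\eta^2/(20p^2)$ pairs in $T\times T$ have $z\in S_i(z')$.

A given pair has this property for at most one $i$, since the sets $S_i(z')$ are disjoint. Also $|T\times T|\le\kappa^2/p^2$. So at most $20\kappa^2/\eta^2$ lists supply an ordinary tail threatening our bin.

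In one such list, an element $x\notin T$ satisfying (4.6) has at most $2\kappa\delta/p$ elements outside $T$ ahead of it. There are at most $2\kappa\delta/p+1\le3\kappa\delta/p$ such $x$. Summing over lists and bins, and using (4.5), we get

$$p\sum_xt_2(x)\le\frac{2L}\eta\cdot\frac{20\kappa^2}{\eta^2}\cdot3\kappa\delta=120\kappa^3\eta L.\tag{4.8}$$

By (4.7) and (4.8), the elements with $t_1(x)+t_2(x)>1+L/\kappa^2$ have mass $O(\kappa^5\eta)=o(1/\ell)$. For these we use $Q(x,y)\le1$.

Every other good $x$ threatens at most $3L/\kappa^2$ bins. The set $A$ misses the unthreatened bins independently, and by (4.5) it misses at least $L/(5\kappa)$ of them on average. By Chernoff's bound it misses at least $n=\lceil L/(10\kappa)\rceil$ of them, except with probability $\exp(-\Omega(L/\kappa))$.

Condition on such an $A$, and on ball numbers for which the tails of $x$ missed by $A$ have at most $b=\kappa^2L$ balls in total. Every element of $A^x\setminus A$ is occupied by one of these balls. Apply Lemma 3.3 to them and to $n$ of the missed, unthreatened bins. Since $\kappa^4=o(\ell)$,

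$$v=n\delta^{2b/n}\ge n\exp(-80\kappa^4)=L^{1-o(1)}.$$

In particular $v/2>L^{3/4}$. So $A^x$ fills $y$ with conditional probability at most $\exp(-L^{1-o(1)})$. Hence $Q(x,y)\le\exp(-L^{1/2})$ for these $x$. At most $L^{25}$ of them satisfy $x\sim y$, and the lemma follows. $\square$

**Theorem 4.1:** For every $\varepsilon>0$, the active elements have mass at least $e^{-c}-\varepsilon$ with probability tending to one, uniformly in the orders.

**Proof:** By Lemma 4.1 we may assume that fewer than $M/L^2$ elements are heavy. For $x\in G$ define

$$f_x(F)=\frac{\operatorname{Prob}(A^x=F\text{ and }\mathrm{REG}(x))}{\operatorname{Prob}(A=F)},\qquad\rho(x)=e^{-c}\bigl(1+c+L-g(x)\bigr)^+.$$

The function $f_x$ depends only on $F\cap R(x)$. It vanishes unless $F$ avoids $x$, meets every tail of $x$, and fills $x$.

Lemma 3.1 gives $f_x\le e^{g(x)}$, and the inequality $(1+t)^+\le e^t$ gives $\rho(x)\le e^{L-g(x)}$. Thus $\rho(x)f_x\le\lambda$. Also $\rho(x)=O(\ell)$, since $g(x)\ge L-30\ell$. Put

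$$W=\frac1M\sum_{x\in G}\rho(x)f_x(A).$$

Since $\lambda/M=p$, the active elements have mass at least $W$ when MEETALL occurs.

By Lemmas 4.3 and 4.2,

$$EW\ge(1-o(1))\frac{e^{-c}}M\sum_{x\in G}(1+c+L-g(x))\ge e^{-c}-o(1).$$

The variables $f_x(A)$ and $f_y(A)$ are independent unless $x\sim y$. For $x\sim y$ we use $\rho(y)f_y(A)\le\lambda\,1_{A\text{ fills }y}$ and $E[f_x(A)1_{A\text{ fills }y}]=Q(x,y)$. By Lemma 4.4,

$$\operatorname{Var}W\le\frac\lambda{M^2}\sum_{y\in G}\ \sum_{x\in G,\ x\sim y}\rho(x)Q(x,y)=O(\ell)\cdot o(1/\ell)=o(1).$$

Chebyshev's inequality completes the proof. $\square$

## Section 5. The Behavior of Exchangeable Features

We return to the Poisson model. In this section $\lambda\to\infty$, $L=\ln\lambda$, $\varepsilon=L^{-2}$, and $D=\Theta(\lambda L)$.

**Definition:** Let $H_i(x)$ be whichever of $\{z_i\le x_i\}$ and $\{z_i\ge x_i\}$ has smaller measure, and put $d_i(x)=\lambda\mu(H_i(x))$. Given a number $K$, coordinate $i$ is *near* for $x$ if $d_i(x)\le K$.

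If $i$ is near for $x$, then it is near for every point of $H_i(x)$.

**Lemma 5.1:** Let $\mu$ be invariant under permutations of the coordinates. Suppose that almost every $x$ has at most $L^3$ near coordinates and satisfies $\sum_{i\text{ near}}\varphi(d_i(x)+\varepsilon)\ge\gamma$. Then

$$EY\le(1+o(1))\lambda e^{-\gamma},\qquad E(YY')\le(1+o(1))\lambda^2e^{-2\gamma}.$$

**Proof:** Let $n(x,z)$ count the coordinates that are near for both $x$ and $z$. Fix $x$ and draw $z$ from $\mu$. Given its size, the set of near coordinates of $z$ is uniformly distributed. Hence

$$\operatorname{Prob}(n(x,z)\ge j)\le(L^6/D)^j.\tag{5.1}$$

Let $A'$ consist of the points $z\in A$ with $n(x,z)\ge2$. Any other point lies in at most one $H_i(x)$ with $i$ near. So $A\setminus A'$ meets these half-spaces independently, with probabilities at most $e^{-\varphi(d_i(x)+\varepsilon)}$. Each of these bounds is at least $1/\theta$, where $\theta=1/(1-e^{-\varepsilon})\le2L^2$.

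Now add a fixed point $y$ to $A$. Omitting the factors for the half-spaces already met by $A'\cup\{y\}$ gives

$$\operatorname{Prob}(x\in\operatorname{box}(A\cup\{y\})\mid A')\le e^{-\gamma}\,\theta^{n(x,y)}\prod_{z\in A'}\theta^{n(x,z)}.$$

Since $A'$ is a Poisson process, (5.1) shows that the last product has mean at most

$$\exp\Bigl(\lambda\sum_{j\ge2}(\theta L^6/D)^j\Bigr)=1+o(1).$$

The same calculation without $y$, integrated over $x$, gives the bound on $EY$.

Finally, the Mecke equation [9, Chapter 4] and the independence of $A$ and $B$ give

$$E(YY')=\lambda^2\iint\operatorname{Prob}(x\in\operatorname{box}(A\cup\{y\}))\operatorname{Prob}(y\in\operatorname{box}(B\cup\{x\}))\,d\mu(x)\,d\mu(y).$$

This is at most $(1+o(1))\lambda^2e^{-2\gamma}\iint\theta^{2n(x,y)}d\mu(x)\,d\mu(y)$. By (5.1), the integral is $1+o(1)$. $\square$

To make the sum in Lemma 5.1 constant, we use the following theorem of Wang and Wang [7] (see also [8, Section 2.2]). Suppose a distribution has a monotone density on its support $[a,b]$, and its mean $\bar v$ satisfies

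$$a+\frac{b-a}k\le\bar v\le b-\frac{b-a}k.\tag{5.2}$$

Then there are $k$ random variables, each with this distribution, whose sum is almost surely $k\bar v$.

**Lemma 5.2:** If $2\zeta D/\lambda-L\to c\in\mathbb R$, there are distributions $\mu$ with uniform marginals for which $\operatorname{Prob}(\text{CANBOX})\ge\Psi(c)-o(1)$ in the Poisson model.

**Proof:** Put $k=\lceil6DL/\lambda\rceil=\Theta(L^2)$ and $K=k\lambda/(2D)=3L+o(1)$. Let $U$ be uniform on $[0,K]$. Since $\varphi$ is its own inverse, $\varphi(U+\varepsilon)$ has a decreasing density, proportional to $1/(e^v-1)$. The endpoints of its support are

$$a=\varphi(K+\varepsilon)=O(e^{-3L}),\qquad b=\varphi(\varepsilon)\sim2\ln L.$$

Its mean $\bar v$ satisfies

$$\gamma:=k\bar v=\frac{2D}\lambda\int_\varepsilon^{K+\varepsilon}\varphi(s)\,ds=\frac{2\zeta D}\lambda-o(1)=L+c+o(1).$$

So (5.2) holds. Hence there are $U_1,\dots,U_k$, each uniform on $[0,K]$, with $\sum_i\varphi(U_i+\varepsilon)=\gamma$ almost surely.

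Take $U_{k+1},\dots,U_D$ uniform on $(K,\lambda/2)$. Permute the $D$ values uniformly at random. Then replace each value $t$ by $\lambda-t$ independently with probability $1/2$. Let $\mu$ be the law of the resulting vector.

Since $k/D=2K/\lambda$, every coordinate is uniform on $[0,\lambda]$. Thus $d_i(x)=\min(x_i,\lambda-x_i)$, and the values of $d_i$ at the near coordinates are exactly $U_1,\dots,U_k$. Lemmas 5.1 and 2.3 give $EY\to e^{-c}$ and $\operatorname{Cov}(Y,Y')\le o(1)$. Now apply Lemma 2.2. $\square$

**Lemma 5.3:** If $\mu$ is the law of a uniformly random permutation of $(1,\dots,D)$, then

$$EY\le\lambda\exp\bigl(-2\zeta D/\lambda+O(\ln L)\bigr).$$

**Proof:** Take $K=3L$ and $\tau=\lambda/D=\Theta(1/L)$. For every permutation $x$, the values $d_i(x)$ at the near coordinates are $j\tau$ for $1\le j\le K/\tau$, each occurring twice. There are $O(L^2)$ of them, and

$$2\sum_{j\le K/\tau}\varphi(j\tau+\varepsilon)\ge\frac2\tau\int_{\tau+\varepsilon}^K\varphi(s)\,ds=\frac{2\zeta D}\lambda-O(\ln L).$$

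Apply Lemma 5.1. $\square$

## Section 6. Calculating the Maximum Capacity

We now return to a fixed number $N$ of points.

**Notation:** Put $c(N,D)=4\zeta D/N-\ln(N/2)$, and set $\Psi(-\infty)=0$ and $\Psi(\infty)=1$.

**Theorem 6.1:** If $N,D\to\infty$ and $c(N,D)\to c\in[-\infty,\infty]$, then

$$\sup_\mu P_\mu(N)\to\Psi(c)=1-\bigl(1-\exp(-e^{-c})\bigr)^2,$$

where the supremum is over all Borel probability measures on $\mathbb R^D$.

**Proof:** Repeating a coordinate does not change CANBOX, so the supremum is nondecreasing in $D$. The cases $c=\pm\infty$ therefore follow from the finite case. For finite $c$, changing $N$ by $O(N^{2/3})$ changes $c(N,D)$ by $o(1)$.

For the lower bound, apply Lemma 5.2 with $2\lambda=N+N^{2/3}$. The Poisson sample has at least $N$ points with probability $1-o(1)$, so Lemma 2.1 gives $\sup_\mu P_\mu(N)\ge\Psi(c)-o(1)$.

For the upper bound, we first show that, uniformly in $\mu$,

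$$\operatorname{Prob}_N(\text{BOXAS})\le\exp(-e^{-c})+o(1).\tag{6.1}$$

Put $p=(\ln N)^{-5}$, $M=\lfloor(N-N^{2/3})/(2p)\rfloor$, $\lambda=pM$ and $q=1-e^{-p}$. Draw a pool of $M$ independent points from $\mu$. Independently put each in class A with probability $q$, put it in class B with probability $q$, or discard it. The retained points form a labelled sample of binomial size. This size is at most $N$ with probability $1-o(1)$. By Lemma 2.1 it is enough to prove (6.1) for this sample.

Condition on the pool. Order it by increasing and by decreasing values of each coordinate, breaking ties arbitrarily. These $m=2D$ orders satisfy the assumptions of Section 4, and every active element lies in $\operatorname{box}(A)$.

Given $A$, each remaining element is in class B independently with probability $q/(1-q)\ge q$. If the active elements have mass $z$, then BOXAS has conditional probability at most $(1-q)^{z/p}=e^{-z}$. Theorem 4.1 holds uniformly over pools, so it gives (6.1).

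Now consider the Poisson model with mean sample size $N-N^{2/3}$. Lemma 2.1 and (6.1), applied with $\lfloor N-2N^{2/3}\rfloor$ points, give $\beta\le\exp(-e^{-c})+o(1)$. By Lemma 2.2, CANBOX has probability at most $\Psi(c)+o(1)$ in this model. A last use of Lemma 2.1 gives the same bound for $N$ points. $\square$

**Theorem 6.2:** As $D\to\infty$, the largest capacity of any distribution on $\mathbb R^D$ is

$$\frac{2\pi^2}3\cdot\frac D{\ln D-\ln\ln D+b_0+o(1)},\qquad b_0=\ln\frac{\pi^2}3-\ln\ln(2+\sqrt2).$$

**Proof:** The function $\Psi$ is strictly increasing and equals $1/2$ at $c_0=-\ln\ln(2+\sqrt2)$. For fixed real $t$ let

$$N=\Bigl\lfloor \frac{4\zeta D}{\ln D-\ln\ln D+b_0+t}\Bigr\rfloor.$$

Then $c(N,D)\to b_0+t-\ln2\zeta=c_0+t$. By Theorem 6.1, for large $D$, some $\mu$ has $P_\mu(N)>1/2$ if $t>0$, and every $\mu$ has $P_\mu(N)<1/2$ if $t<0$. Since $P_\mu$ is nonincreasing, the result follows. $\square$

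**Theorem 6.3:** If each point is a uniformly random permutation of $(1,\dots,D)$, the capacity is asymptotically $(2\pi^2/3)D/\ln D$.

**Proof:** Theorem 6.2 gives the upper bound. For the lower bound fix $0<t<1$, and take $N=\lfloor4t\zeta D/\ln D\rfloor$ and $2\lambda=N+N^{2/3}$. Then $2\zeta D/\lambda\sim(\ln\lambda)/t$, so Lemma 5.3 gives $EY\to0$. By Lemmas 2.2 and 2.1, $P_\mu(N)\to1$. $\square$

**Remark:** Defining the capacity by another fixed level in $(0,1)$ in place of $1/2$ changes only the constant $b_0$. We have shown permutations to be optimal only in the leading term. The full limit in Theorem 6.1 is attained by the distributions of Lemma 5.2, which depend on $N$ and $D$.

## Section 7. Conclusion

We have found the largest capacity a hyperbox can have on independent, identically distributed points with fair random classes. It is asymptotically $(2\pi^2/3)D/\ln D$, about 64 percent above the value for independent features. The best possible dichotomization probability falls from one to zero as $N$ crosses a window of width of order $D/\ln^2D$.

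Any $D$ measurable real features, chosen before an independent, identically distributed sample of objects is drawn, define a distribution $\mu$ to which Theorem 6.1 applies. So no choice of features escapes the law of diminishing returns found in [1]. Since $2D$ points placed by hand can be dichotomized in every way, the logarithm is the cost of sampling the objects.

The constant, however, can be improved. With independent features, some objects happen to be extreme in unusually few coordinates, and these tend to fall in the box of the other class. Ranking the features within each object gives all objects the same share of extreme coordinates. The ranking discards information, yet by Theorem 6.3 it obtains asymptotically the whole of the possible gain.

## REFERENCES

[1] J. R. Bitner, "An exact calculation of the capacity of hyperboxes," Dept. of Computer Sciences, Univ. of Texas at Austin, Tech. Rep. TR-194, Feb. 1982.

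[2] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.

[4] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inform. Theory*, vol. 65, pp. 2058–2061, 2019.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, pp. 811–848, 2021.

[6] O. Johnson, M. Aldridge and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inform. Theory*, vol. 65, pp. 707–723, 2019.

[7] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, pp. 1344–1360, 2011.

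[8] R. Wang, "Current open questions in complete mixability," arXiv:1411.6190.

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[10] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics 1989*, Cambridge University Press, pp. 148–188, 1989.
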